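# On the Dirty Paper Channel with Discrete Fading Dirt and No Dominant Fading Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dirty paper channel with fast fading dirt, a Gaussian state known to the transmitter is multiplied by i.i.d. fading known to the receiver. Rini and Shamai found the capacity to within a constant when one fading value has probability at least one half. We study all the remaining distributions on a fixed alphabet of $M$ real values. Let $P$ and $c^2$ be the input and state powers, let $Q=\min\{P,c^2\}$, and let $G$ be the amount by which capacity falls short of $\frac12\log(1+P/c^2)+\frac14\log Q$.

We show that $G$ is governed by the field $\mathbb F$ generated by the cross-ratios of the alphabet, and by one ratio $\rho$ of its differences. For every alphabet, $G=o(\log Q)$ if and only if $\rho\notin\mathbb F$. Moreover, $G$ is bounded if and only if $\mathbb F$ is a number field and $\rho$ is neither in $\mathbb F$ nor a Liouville number over it.

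Under a Diophantine condition, which holds for algebraic cross-ratios and for almost all cross-ratios, we find the order of $G$ for every $\rho$. In particular, for almost every alphabet with $M\ge4$ values, $G=\Theta\big((\log Q)^{(M-3)/(M-2)}\big)$. All constants depend on the fading distribution.

## I. Introduction

The Gel'fand–Pinsker (GP) channel [1] models a transmitter that knows in advance the interference affecting its receiver. Costa [2] showed that such interference costs no rate when it is additive and the noise is Gaussian. His pre-coding requires the gain of the interfering link, which in a wireless network is often known only at the receiver.

Rini and Shamai [3], [4] studied the channel in which this gain fades independently from one symbol to the next. For discrete fading they found the capacity to within a constant in two cases. In the first, one value has probability at least one half. In the second, the values are spread geometrically, at a rate that grows with the strength of the interference. In both cases it suffices to pre-code against a single fading value. This leaves open the fixed finite alphabets in which every value has probability below one half.

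Results for other channels suggest that arithmetic should matter here. Real interference alignment [5] attains the degrees of freedom of compound broadcast channels with finitely many generic states [6], [7]. The degrees of freedom of interference channels drop at rational gains [8], and are full under explicit irrationality conditions [9]. These results concern only the leading term of capacity. For the two-user X channel, a constant gap is known outside an outage set of gains [10].

In this paper we treat every distribution on a fixed finite real alphabet with no mass of one half or more. Up to a constant, capacity is at most $\frac12\log(1+P/c^2)+\frac14\log Q$. We decide, for every such alphabet, whether capacity has the pre-log of this bound and whether it stays within a constant of it. For *regular* alphabets, which include all three-point alphabets, all algebraic alphabets and almost all others, we find the order of the gap at all powers.

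For almost every alphabet with $M\ge4$ values the result is
$$\mathcal C=\frac12\log\Big(1+\frac P{c^2}\Big)+\frac14\log Q-\Theta\Big((\log Q)^{\frac{M-3}{M-2}}\Big).$$
The mass one half in [3] is therefore a true threshold. Below it, the generic pre-log no longer depends on the probabilities, and with four or more values every code loses a fractional power of $\log Q$.

Sec. II gives the channel model and related results. Sec. III states an outer and an inner bound. Sec. IV derives the main theorems from them, and Sec. V concludes. The proofs are in the Appendix.

## II. Dirty Paper Channel with Discrete Fading Dirt

The channel output is
$$Y_i=X_i+cA_iS_i+Z_i,\qquad i\in[1\ldots N],$$
where $c>0$ and the input has average power at most $P$. The sequences $S^N,Z^N,A^N$ are independent and i.i.d., with $S_i,Z_i\sim\mathcal N(0,1)$. The transmitter knows $S^N$ non-causally, and the receiver knows $A^N$.

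The fading takes the distinct real values $a_1,\ldots,a_M$ with probabilities $p_1,\ldots,p_M$. **In all our results we assume $0<p_j<1/2$ for every $j$**, so that $M\ge3$.

Logarithms are natural, and $\mathcal C$ denotes capacity. We assume $Q=\min\{P,c^2\}\ge e^2$ and put
$$T=\tfrac12\log Q,\qquad R_0=\tfrac12\log\big(1+P/c^2\big),\qquad G=R_0+\tfrac T2-\mathcal C .$$
We call $G$ the *gap*. The letters $C$ and $\gamma$ denote positive constants that depend only on the fading distribution and may change from line to line. Statements for $Q\to\infty$ are uniform in $(P,c)$.

Define
$$\rho=\frac{a_3-a_2}{a_3-a_1},\qquad \lambda_j=\rho\,\frac{a_j-a_1}{a_j-a_2},\quad j\in[3\ldots M].$$
Then $\lambda_3=1$, and $\lambda_4,\ldots,\lambda_M$ are the *cross-ratios* of the alphabet. Let $\mathbb F=\mathbb Q(\lambda_4,\ldots,\lambda_M)$, and let $m$ be its transcendence degree.

**Remark II.1. Coordinates.** To an input $x$ and a state $s$ associate
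$$v_1=(a_2-a_3)(x+a_1s),\qquad v_2=(a_3-a_1)(x+a_2s). \tag{1}$$
Put $L_1=v_1$, $L_2=v_2$, and $L_j=v_1+\lambda_jv_2$ for $j\ge3$. By substitution, $x+a_js$ is a fixed nonzero multiple of $L_j$, and $s$ is a fixed nonzero multiple of $v_1+\rho v_2$. Thus the $\lambda_j$ describe what the receiver sees, and $\rho$ describes the state.

**Definition II.2. Size and regularity.** For $D\ge0$, let $\mathcal P_D$ be the set of values $q(\lambda_4,\ldots,\lambda_M)$, where $q$ is an integer polynomial of total degree at most $D$ whose coefficients have absolute sum at most $e^D$.

The *size* $D(r)$ of $r\in\mathbb F$ is the least integer $D\ge1$ such that $r=u/v$ with $u,v\in\mathcal P_D$. Its *accuracy* is $w(r)=\log(1/|\rho-r|)$, which is $+\infty$ if $r=\rho$.

The alphabet is *regular* if
$$|v|\ge\exp(-CD^{m+1})\quad\text{for all }D\ge1\text{ and all nonzero }v\in\mathcal P_D. \tag{2}$$

Note that $\mathcal P_D\mathcal P_{D'}\subset\mathcal P_{D+D'}$, and that a sum of $n$ elements of $\mathcal P_D$ lies in $\mathcal P_{D+\log n}$. Also $|v|\le e^{CD}$ on $\mathcal P_D$.

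Regularity places no condition on $\rho$. It holds whenever $m=0$, and so whenever $M=3$. Indeed, choose an integer $b\ge1$ such that all $b\lambda_j$ are algebraic integers. For nonzero $v\in\mathcal P_D$, the number $b^{\lfloor D\rfloor}v$ has a nonzero integer norm, and its conjugates are at most $e^{CD}$ in modulus.

### A. Related Results

**Gel'fand–Pinsker channel.**

**Theorem II.3. Capacity formula [1], [3], [4].** The capacity is
$$\mathcal C=\sup\ I(U;Y|A)-I(U;S), \tag{3}$$
where the supremum is over $P_{U,X|S}$ with $\mathbb EX^2\le P$ and $I(U;S)<\infty$. It is non-increasing in $c$.

The last statement is [4, Lem. I.2]. It follows by revealing an independent Gaussian part of the state to the receiver.

**Fading with a dominant value.** Suppose that one value has probability $p\ge1/2$ and that the other values are nonzero. For a fixed finite alphabet, [4, Th. III.3] gives $\mathcal C=R_0+pT+O(1)$. This result is not used below.

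**Sums of dilates.** Tao [11] studied noiseless projections of finite sets along rational slopes, and related them to a complexity similar to $D(r)$. Li [12] proved the sharp form of this relation. Lem. A.1 below is the differential entropy counterpart of [12, Prop. 5], and uses the same devices of interpolation and splitting of exponents. Lem. A.2 is an entropic Balog–Szemerédi–Gowers argument in the manner of [11], [13], [14]. We prove both in the form needed here.

The boxes in our inner bound go back to Konyagin and Łaba [15]. Conlon and Lim [16] showed that they have the optimal order for one transcendental dilate without noise. The averaging over random weights in App. B is Kaufman's projection argument [17].

**Transcendence type.**

**Theorem II.4. Almost all points [18].** For Lebesgue-almost every $\xi\in\mathbb R^n$ there is a constant $C_\xi$ with the following property. If $D\ge1$ and $q$ is a nonzero integer polynomial of degree at most $D$ with coefficients at most $e^D$ in modulus, then $|q(\xi)|\ge\exp(-C_\xi D^{n+1})$.

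This theorem of Mikhailov is used only in Cor. IV.3.

## III. Outer and Inner Bounds

The outer bound says that a good approximation of $\rho$ by a small element of $\mathbb F$ forces a large gap.

**Theorem III.1. Outer bound for every alphabet.** We have $G\ge-C$. Moreover, for all $D\ge1$ and $u,v\in\mathcal P_D$ with $v\ne0$,
$$G\ \ge\ \gamma\,\frac{\min\{w(u/v),T\}-T/2-\log^+(1/|v|)}{D}-C .$$

*Proof:* See App. A. ∎

For the inner bound, the transmitter uses a constellation of pairs $(x,s)$ in which $s$ takes about $e^T$ resolvable values, while each $x+a_js$ takes only about $e^{T/2}$ values. The constellation is a sum of blocks with randomly chosen weights.

**Theorem III.2. Inner bound for every alphabet.** Let $\mathcal E_1,\ldots,\mathcal E_\nu\subset[-1,1]$ be finite nonempty sets. Let $B_k,B_k'$ be independent and uniform on $\mathcal E_k$, and put
$$\phi(\mathcal E_k,t)=\sup_x\ \mathbb P\big[\,|B_k+\rho B_k'-x|\le e^{-t}\big].$$
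Then
$$G\le\sum_{k=1}^\nu\max_{j\ge3}\log|\mathcal E_k+\lambda_j\mathcal E_k|-\frac T2+\log\Big(1+\int_0^Te^t\prod_{k=1}^\nu\phi(\mathcal E_k,t)\,dt\Big)+\log\nu+C .$$
In particular, taking the single set $\{0\}$ gives $G\le T/2+C$.

*Proof:* See App. B. ∎

## IV. The Gap from Capacity

For regular alphabets the two bounds have the same order.

**Theorem IV.1. Order of the gap for regular alphabets.** Let the alphabet be regular, and put
$$\Psi(T)=T^{\frac m{m+1}}+\sup_{r\in\mathbb F}\frac{\big[\min\{w(r),T\}-T/2\big]^+}{D(r)} .$$
Then $\gamma\Psi(T)-C\le G\le C\Psi(T)$.

*Proof:* See App. D. ∎

The first term of $\Psi$ is the price of aligning $m$ algebraically independent cross-ratios. The second is a resonance. An approximation $r$ of $\rho$ does most harm at $T=w(r)$, and none once $T\ge2w(r)$.

For $M=3$ the theorem covers every alphabet. The first term is then $1$, the supremum is over reduced fractions $r=n/q$, and $D(r)$ has the order of $\log(2+|n|+q)$.

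The next result needs no regularity.

**Theorem IV.2. Classification of all finite alphabets.**

(a) If $\rho\in\mathbb F$, then $G=\Theta(\log Q)$. If $\rho\notin\mathbb F$, then $G=o(\log Q)$.

(b) If some cross-ratio is transcendental, then $G\to\infty$. Moreover, $G\ge\gamma\sqrt{\log Q}$ along a sequence of values $Q\to\infty$.

(c) The gap is bounded over all $(P,c)$ if and only if all cross-ratios are algebraic and
$$\sup_{r\in\mathbb F}\ w(r)/D(r)<\infty. \tag{4}$$

*Proof:* See App. E. ∎

Condition (4) is what we mean by saying that $\rho$ is neither in $\mathbb F$ nor a Liouville number over it. For $M=3$ it says that $\rho$ is irrational and is not a Liouville number in the usual sense.

**Corollary IV.3. Approximate capacity for almost every alphabet.** Let $M\ge4$. For Lebesgue-almost every $(a_1,\ldots,a_M)$, and all probabilities $0<p_j<1/2$,
$$\mathcal C=\frac12\log\Big(1+\frac P{c^2}\Big)+\frac14\log Q-\Theta\Big((\log Q)^{\frac{M-3}{M-2}}\Big)\qquad\text{as }Q\to\infty .$$
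For $M=3$ the gap is bounded for almost every alphabet.

*Proof:* See App. E. ∎

The case $M=4$ shows that the square root in Th. IV.2(b) cannot be improved. For a generic alphabet with $M\ge4$, losing only a small fraction $\epsilon$ of the term $\frac14\log Q$ requires $\log Q$ of order $\epsilon^{-(M-2)}$, whatever the code.

**Lemma IV.4. Gap for some alphabets.** For any probabilities below one half:

- For $\{0,1,2\}$ we have $G=\Theta(\log Q)$.
- For $\{0,1,\sqrt2\}$ and $\{0,1,\pi\}$ the gap is bounded.
- For $\{1,-1,b,-b\}$ the gap is $\Theta(\log Q)$ if $b=\sqrt2$, and is bounded if $b=2+\sqrt3$. If $b$ is transcendental, the gap tends to infinity but is $o(\log Q)$.

*Proof:* We apply Th. IV.2. For $\{0,1,a\}$ we have $\rho=1-1/a$, and neither $\sqrt2$ nor $\pi$ [19] is a Liouville number. In the last case $\rho=(b+1)/(b-1)$ and $\lambda_4=\rho^2$. The three choices of $b$ give $\rho=3+2\sqrt2\in\mathbb F$, then $\rho=\sqrt3$ with $\mathbb F=\mathbb Q$, and finally a transcendental $\rho\notin\mathbb Q(\rho^2)$. ∎

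## V. Conclusion

We studied the dirty paper channel with finitely many fading values, each of probability below one half. For every such alphabet we determined whether capacity has the pre-log of $R_0+\frac14\log Q$, and whether it lies within a constant of this expression. For regular alphabets we found the order of the gap.

Two questions are not settled here. One is the exact pre-log when $\rho\in\mathbb F$, which is a problem about sum-difference exponents of the kind studied in [11], [12]. The other is the exact order of the gap when $\rho\notin\mathbb F$ and the cross-ratios violate (2).

## Appendix

### A. Proof of Th. III.1

Suppose a random vector has finite second moments and finite differential entropy. Then so do its surjective linear images, and so does almost every conditional law of some of its coordinates given the others. This makes all the entropies below finite.

**• The cost of a multiplier**

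Let $V$ be a real random variable with finite variance and finite differential entropy. For a real matrix $\Phi$, define its *cost*
$$\kappa(\Phi)=I(\mathbf V;\Phi\mathbf V+\mathbf V')=h(\Phi\mathbf V+\mathbf V')-h(\mathbf V'),$$
where all entries of the vectors $\mathbf V,\mathbf V'$ are independent copies of $V$. The cost has three properties.

1. $\kappa(\Phi_1\Phi_2)\le\kappa(\Phi_1)+\kappa(\Phi_2)$. To see this, take a further independent vector $\mathbf V''$. Adding independent noise and applying data processing gives
$$h(\Phi_1\Phi_2\mathbf V+\mathbf V')\le h\big(\Phi_1(\Phi_2\mathbf V+\mathbf V'')+\mathbf V'\big)\le h(\Phi_1\mathbf V''+\mathbf V')+\kappa(\Phi_2).$$

2. $\kappa(\Phi)\le\sum_{i,j}\kappa(\Phi_{ij})$, and $\kappa(0)=0$. Subadditivity of entropy reduces this to one row. Add the terms of that row to $V_i'$ one at a time. By data processing, the term $\Phi_{ij}V_j$ raises the entropy by at most $\kappa(\Phi_{ij})$.

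3. If $\Phi$ is square and lower triangular, then $\kappa(\Phi)\ge\sum_i\kappa(\Phi_{ii})$. Indeed, with $\mathbf W=\Phi\mathbf V+\mathbf V'$, the chain rule gives
$$I(\mathbf V;\mathbf W)\ge\sum_iI(V_i;W_i|V_1,\ldots,V_{i-1})=\sum_i\kappa(\Phi_{ii}).$$

Writing $x+y=(x\ \ y)(1\ \ 1)^{\mathsf T}$, and rescaling differential entropy, we get for scalars
$$\kappa(x+y)\le\kappa(x)+\kappa(y)+2\kappa(1),\qquad \kappa(1/x)=\kappa(x)-\log|x|. \tag{5}$$
Put $\kappa_0=\kappa(-1)+\sum_{j\ge3}\kappa(\lambda_j)$, and recall that $\lambda_3=1$. Binary expansion shows that, for integers $n$ and $n'\ne0$,
$$\kappa(n/n')\le C\kappa_0\log(2+|n|+|n'|). \tag{6}$$

**Lemma A.1.** If $D\ge1$ and $v\in\mathcal P_D$, then $\kappa(v)\le CD\kappa_0$. The constant does not depend on the law of $V$.

*Proof:* For $M=3$ this is (6). Otherwise put $b=\lfloor D^{1/3}\rfloor+1$ and $k=3(M-3)$, so that $D<b^3\le8D$. Write the exponents of a polynomial representing $v$ in base $b$. This gives $v=f(z)$, where the $k$ entries of $z$ are the numbers $\lambda_j,\lambda_j^b,\lambda_j^{b^2}$ for $j\ge4$. The integer polynomial $f$ has degree below $b$ in each variable, and its coefficients have absolute sum at most $e^D$. By property 1, $\kappa(\pm z_i)\le Cb^2\kappa_0$.

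Consider the real polynomials $g(x)$ in $k$ variables with degree below $b$ in each. Let $\Phi$ map $g(x)$ to $f(x+z)g(x)$, with all monomials outside this space deleted. In the monomial basis, ordered by total degree, $\Phi$ is lower triangular with every diagonal entry equal to $v$. By property 3,
$$b^k\kappa(v)\le\kappa(\Phi).$$

We factor $\Phi$ into six steps:

(i) Substitute $x-z$ for $x$.

(ii) Evaluate on the grid $\{1,\ldots,2b\}^k$.

(iii) Multiply each value by the value of $f$ at the same point.

(iv) Interpolate, obtaining $f(x)g(x-z)$.

(v) Substitute $x+z$ for $x$.

(vi) Delete the high monomials.

Steps (i), (ii), (iv) and (v) are carried out one variable at a time. We bound the cost of each step by properties 1 and 2.

By Horner's rule, a shift of one variable by $\pm z_i$ is a product of $O(b)$ matrices. Each has $O(b^k)$ nonzero entries, equal to $1$ or $\pm z_i$. So steps (i) and (v) cost $O(b^{k+3}\kappa_0)$.

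Evaluation or Lagrange interpolation in one variable has $O(b^{k+1})$ nonzero entries. These are fractions whose numerators and denominators are at most $(2b+1)^{2b}$. By (6), steps (ii) and (iv) cost $O(b^{k+2}\kappa_0\log b)$.

Step (iii) is diagonal, with integer entries at most $e^D(2b)^{kb}$ in modulus, so it costs $O(b^{k+3}\kappa_0)$. Step (vi) costs at most $b^k\kappa_0$.

Hence $\kappa(\Phi)\le Cb^{k+3}\kappa_0$, and the lemma follows. ∎

**• From independent to dependent variables**

**Lemma A.2.** Let $(V_1,V_2)$ have finite second moments and finite differential entropy $2g$. Let $L_j$ be the forms of Rem. II.1 evaluated at $(V_1,V_2)$. Suppose that $h(L_j)\le g+K$ for all $j$, where $K\ge1$. Then, for $D\ge1$ and $r=u/v$ with $u,v\in\mathcal P_D$,
$$h(V_1+rV_2)\le g+CDK+\log^+(1/|v|).$$

*Proof:* Form a Markov chain $V_1-V_2-\Theta-V$ in which $(\Theta,V_2)$ and $(\Theta,V)$ both have the law of $(V_1,V_2)$. Each of the four variables has entropy at most $g+K$. Their joint entropy is
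$$2g+h(\Theta|V_2)+h(V|\Theta)\ge4g-2K.$$
So each has entropy at least $g-5K$ given any subset of the others. Also $I(V_1,V_2;\Theta)=I(V_2;\Theta)\le2K$.

If $F_1-F_2$ is a function of $\Omega$, then
$$h(F_1-F_2)+h(F_2|\Omega)\le h(F_1,F_2)\le h(F_1)+h(F_2).$$
Take $F_1=\Theta+V_2$, $F_2=\Theta+V$ and $\Omega=(V_2,V)$. This gives
$$h(V_2-V)\le g+7K. \tag{7}$$
Next take $F_1=V_1+\lambda_jV_2$, $F_2=\lambda_j(V_2-V)$ and $\Omega=(V_1,V)$. The terms $\log|\lambda_j|$ cancel, and we get
$$h(V_1+\lambda_jV)\le g+13K,\qquad j\ge3. \tag{8}$$

For independent variables write $d(F_1\|F_2)=h(F_1+F_2)-h(F_2)$. Data processing gives the triangle inequality
$$d(F_1\|F_3)\le h(F_1+F_2+F_3)-h(F_3)\le d(F_1\|F_2)+d(F_2\|F_3).$$

Now condition on $\Theta=\theta$. Then $V$ is independent of $(V_1,V_2)$ and has the same law as $V_2$. Define $\kappa$ and $d$ using these conditional laws, and let $\mathbb E$ denote the average over $\theta$. By (7) and (8),
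$$\mathbb E\,\kappa(-1)\le12K,\qquad \mathbb E\,d(\lambda_jV\|V_1)\le18K,\qquad \mathbb E\,d(V_1\|V)\le18K .$$
The triangle inequality gives $\mathbb E\,\kappa(\lambda_j)\le36K$, so $\mathbb E\,\kappa_0\le CK$. By Lem. A.1 and (5),
$$\mathbb E\,\kappa(r)\le CDK+\log^+(1/|v|).$$

Let $V',V''$ be conditionally independent copies of $V$. Given $\theta$, we have
$$h(V_1+rV_2)\le h\big(V_1+V'+r(V_2+V'')\big)\le h(V'+rV'')+I(V_1,V_2;V_1+V',V_2+V'').$$
The right side is at most $h(V)+\kappa(r)+d(V_1\|V)+\kappa(1)$. Averaging over $\theta$ and adding $I(V_1,V_2;\Theta)\le2K$ proves the lemma. ∎

**• Capacity outer bound**

If $c^2>P$, replace $c^2$ by $P$. This does not lower $\mathcal C$, leaves $T$ unchanged, and changes $R_0$ by at most $\frac12\log2$. So we may assume $c=e^T$.

Fix an admissible law in (3), and let $R$ be its rate. Put $Y_j=X+a_jcS+Z$. Since $h(Y_j)-h(cS)\le R_0+C$,
$$R\le R_0+h(cS|U)-\sum_jp_jh(Y_j|U)+C .$$

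Let $J=\lfloor X/c\rfloor$. The integer $J-\lfloor Y_j/c\rfloor$ has bounded second moment, so $H(J|Y_j)\le C$. Conditioning on $J$ therefore lowers each $h(Y_j|U)$ by at least $H(J|U)-C$. It lowers $h(cS|U)$ by at most $H(J|U)$. With $\Omega=(U,J)$ and $\sigma=h(cS|\Omega)$, we obtain
$$R\le R_0+\sigma-\sum_jp_jh(Y_j|\Omega)+C .$$

Let $Z'\sim\mathcal N(0,1)$ be independent of everything else. Let $(V_1,V_2)$ be the coordinates (1) of the point $(X-cJ+Z,\ cS+Z')$. Then $\mathbb EV_2^2\le Ce^{2T}$. Adding $a_jZ'$ to $Y_j$ raises its conditional entropy by at most $I(Z';Z+a_jZ')\le C$. Hence
$$R\le R_0+\sigma-\sum_jp_jh(L_j|\Omega)+C. \tag{9}$$

For each value of $\Omega$, let $2g$ be the entropy of $(V_1,V_2)$. Put $e_j=h(L_j)-g$ and $K=\max\{1,e_1,\ldots,e_M\}$. Any two of the forms determine $(V_1,V_2)$, so $e_i+e_j\ge-C_0$ for $i\ne j$, with a fixed $C_0>0$.

Let $e_i$ be the smallest of the $e_j$. For $j\ne i$ we have $e_j+C_0\ge\max\{0,-e_i\}$. Therefore
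$$\sum_jp_je_j\ \ge\ \frac{1-2p_i}{1-p_i}\sum_{j\ne i}p_j(e_j+C_0)-C_0\ \ge\ \gamma K-C .$$
This is where the assumption $p_i<1/2$ is used.

Let $\bar g$ and $\bar K$ be the averages over $\Omega$, and put $\Delta=R_0+T/2-R$. Then (9) gives
$$\Delta+C\ \ge\ \tfrac12(T-\sigma)+\big(\bar g-\tfrac\sigma2\big)+\gamma\bar K. \tag{10}$$
The first two terms on the right are bounded below, because
$$\sigma\le h(cS)\le T+C,\qquad 2\bar g\ge h(cS+Z'|\Omega)+h(Z)-C\ge\sigma-C.$$
Thus $\Delta\ge-C$, and each of the three terms is at most $\Delta+C$.

Finally, let $r=u/v$ and $F=V_1+rV_2$. Given $(X,S,\Omega)$, the variable $F$ is Gaussian with variance bounded below uniformly in $r$. So $h(F|S,\Omega)\ge-C$.

Also $V_1+\rho V_2$ is a fixed multiple of $cS+Z'$. A fixed multiple of $F$ therefore estimates $cS$ with mean square error at most $C(1+|\rho-r|^2e^{2T})$. It follows that
$$\sigma-h(F|\Omega)=h(cS|F,\Omega)-h(F|S,\Omega)\le[T-w(r)]^++C .$$
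Applying Lem. A.2 for each value of $\Omega$ gives
$$\sigma-\bar g\le CD\bar K+\log^+(1/|v|)+[T-w(r)]^+ .$$

Insert this and the bounds from (10) into the identity
$$\tfrac T2=\tfrac12(T-\sigma)+\big(\bar g-\tfrac\sigma2\big)+(\sigma-\bar g).$$
The result is
$$\min\{w(r),T\}-\tfrac T2-\log^+(1/|v|)\le CD(\Delta+C).$$
Taking the supremum in (3) proves the theorem. ∎

### B. Proof of Th. III.2

**• Capacity inner bound**

Let $(X_0,S_0)$ take finitely many values, with $|X_0|,|S_0|\le e^T/2$. Let $Z_0$ be uniform on $[0,1]$, and let $U_1\sim\mathcal N(0,P/2)$. Take $(X_0,S_0)$, $Z_0$, $U_1$ and $S$ independent. With $\ell=e^T+1$, assign
$$X=U_1+X_0,\qquad U_2=(cS-S_0-Z_0)\bmod\ell,\qquad U=(U_1,U_2).$$
The power constraint holds. Since $S_0+Z_0$ lies in an interval of length $\ell$,
$$I(U;S)\le\log\ell-h(S_0+Z_0).$$

Write $cS=U_2+S_0+Z_0+\ell J$ with $J$ an integer. Its second moment gives $H(J)\le\log c-T+C$. When $A=a_j$, the output is
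$$Y_j=U_1+a_jU_2+(X_0+a_jS_0)+a_j\ell J+a_jZ_0+Z .$$
Hence
$$h(Y_j|U)\le H(X_0+a_jS_0)+1_{\{a_j\ne0\}}H(J)+C,\qquad h(Y_j)\ge\tfrac12\log(P/2+a_j^2c^2).$$
Whether or not $a_j$ is zero, $h(Y_j)-1_{\{a_j\ne0\}}H(J)-\log\ell\ge R_0-C$. By (3),
$$\mathcal C\ge R_0+h(S_0+Z_0)-\sum_jp_jH(X_0+a_jS_0)-C. \tag{11}$$

**• Choice of the constellation**

Take the pairs $(B_k,B_k')$ independent. For weights $\xi\in[-1,1]^\nu$, let $(X_0,S_0)$ be the point whose coordinates (1) are
$$v_1=\frac{\gamma e^T}\nu\sum_k\xi_kB_k,\qquad v_2=\frac{\gamma e^T}\nu\sum_k\xi_kB_k' .$$
Here $\gamma$ is small enough for the amplitude constraint to hold. Counting the values of $L_j$ gives, for every $j\in[1\ldots M]$,
$$H(X_0+a_jS_0)\le\sum_k\max_{i\ge3}\log|\mathcal E_k+\lambda_i\mathcal E_k| . \tag{12}$$

The variable $S_0$ is a fixed nonzero multiple of $\nu^{-1}e^T\sum_k\xi_k\Sigma_k$, where $\Sigma_k=B_k+\rho B_k'$. Let $\tilde S_0$ and $\tilde\Sigma_k$ be an independent copy with the same weights, and put $\delta=\max_k|\Sigma_k-\tilde\Sigma_k|$.

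Choose $\xi$ uniformly at random. Integrating first over the weight at which the maximum is attained gives
$$\mathbb P_\xi\big[|S_0-\tilde S_0|\le1\big]\le C\nu\min\{1,e^{-T}/\delta\}\le C\nu e^{-T}\Big(1+\int_0^Te^t1_{\{\delta\le e^{-t}\}}\,dt\Big).$$
We have $\mathbb P[\delta\le e^{-t}]\le\prod_k\phi(\mathcal E_k,t)$. So some fixed $\xi$ satisfies
$$\mathbb P\big[|S_0-\tilde S_0|\le1\big]\le C\nu e^{-T}\Big(1+\int_0^Te^t\prod_k\phi(\mathcal E_k,t)\,dt\Big).$$

If $f$ is the density of $S_0+Z_0$, then $\int f^2$ is at most this probability. By Jensen's inequality, $h(S_0+Z_0)\ge-\log\int f^2$. Together with (11) and (12), this proves the theorem. ∎

### C. Two arithmetic lemmas

**• Approximating $\rho$**

Choose a transcendence basis $\theta_1,\ldots,\theta_m$ of $\mathbb F$ from among the cross-ratios. Suppose first that $m\ge1$.

The polynomials in $\theta$ of degree at most $d$, with integer coefficients in $[0,e^{d/2}]$, take at least $\exp(\gamma d^{m+1})$ distinct values. These values are at most $e^{Cd}$ in modulus. By the pigeonhole principle there are constants $d_0\ge1$ and $\gamma_0>0$ such that, for every real $d\ge d_0$,
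$$\text{some nonzero }\eta\in\mathcal P_d\text{ has }\log(1/|\eta|)\ge\gamma_0d^{m+1}. \tag{13}$$
Fix such an $\eta_0$ for $d=d_0$.

**Lemma C.1.** Let $m\ge1$ and $d_1,\ldots,d_k\ge d_0$. Let $\eta_i\in\mathcal P_{d_i}$ be as in (13), and put $t_i=\log(1/|\eta_i|)$ and $\psi_i=t_i/d_i$ for $0\le i\le k$. Then $G\ge\gamma T/D-C$, where
$$D=\frac T{\psi_k}+\sum_{i<k}\frac{t_{i+1}}{\psi_i}+\log(3T).$$

*Proof:* Let $s$ be an integer in $[0,T+t_0+1]$. Divide $s$ with remainder by $t_k$, divide the remainder by $t_{k-1}$, and so on. This gives
$$s=\sum_in_it_i+s',\qquad 0\le s'<t_0,\qquad n_k\le s/t_k,\qquad n_i\le t_{i+1}/t_i\quad(i<k).$$
The number $y_s=\prod_i\eta_i^{n_i}$ lies in $\mathcal P_{CD}$ and satisfies $e^{-s}\le|y_s|\le e^{t_0-s}$.

Subtract from $\rho$ integer multiples of $y_0,y_1,\ldots$ in turn, each time leaving a remainder of modulus at most $|y_s|$. The multipliers are bounded by a constant, and there are $O(T)$ of them. We obtain $u\in\mathcal P_{CD}$ with $|\rho-u|\le e^{-T}$. Now apply Th. III.1 with $v=1$. ∎

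**• Boxes**

Now let $m\ge0$ be arbitrary. Choose a basis $\omega_1=1,\omega_2,\ldots,\omega_{k_0}$ of $\mathbb F$ over $\mathbb Q(\theta)$ consisting of monomials in the cross-ratios. For an integer $d\ge1$, put
$$\mathcal B_d=\Big\{\sum_{i=1}^{k_0}\ \sum_{\alpha\in\{0,\ldots,d-1\}^m}n_{i,\alpha}\,\omega_i\theta^\alpha\ :\ n_{i,\alpha}\in\{0,\ldots,2^d-1\}\Big\}.$$
Then $H_d:=\log|\mathcal B_d|=k_0d^{m+1}\log2$, and we set $H_0=0$. There is a fixed integer $C_1$ with $\mathcal B_d-\mathcal B_d\subset\mathcal P_{C_1d}$.

Let $\tau_d=\max_{x\in\mathcal B_d}|x|\le e^{Cd}$. We call $\mathcal B_d/\tau_d$ a *block of order $d$*, and write $\phi_d(t)=\phi(\mathcal B_d/\tau_d,t)$.

**Lemma C.2.** For every alphabet and every $j\ge3$,
$$\log|\mathcal B_d+\lambda_j\mathcal B_d|\le H_d+Cd^m. \tag{14}$$
If the alphabet is regular, there is a constant $\gamma_1>0$ such that, for $B$ uniform on $\mathcal B_d/\tau_d$ and all $t\ge0$,
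$$\sup_x\mathbb P\big[|B-x|\le e^{-t}\big]\le\chi_d(t):=\exp\big(Cd^m-\min\{\gamma_1t,H_d\}\big). \tag{15}$$
In that case also $\phi_d(t)\le\chi_d(t)$.

*Proof:* Choose a nonzero $\beta\in\mathbb Z[\theta]$ such that every $\beta\lambda_j\omega_i$ lies in $\sum_l\mathbb Z[\theta]\omega_l$. The coordinates of an element of $\beta(\mathcal B_d+\lambda_j\mathcal B_d)$ have degree below $d+C$ in each variable, and their coefficients are at most $C2^d$ in modulus. Counting these gives (14).

For (15), let $1\le d'\le d$. The set $\mathcal B_d$ is a disjoint union of translates of $\mathcal B_{d'}$. By (2), an interval of length $2\tau_de^{-t}$ meets each translate in at most one point once
$$t\ge C_2\big(d+(d')^{m+1}\big). \tag{16}$$
The probability in (15) is then at most $e^{-H_{d'}}$. This proves (15) when (16) holds for $d'=d$. Suppose that it does not.

If $m\ge1$, take the largest $d'$ satisfying (16), or $d'=0$ if there is none. Then $t\le C(d+H_{d'})$, so $H_{d'}\ge\gamma_1t-d$. This gives (15), since $d\le d^m$.

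If $m=0$, then $t<2C_2d$ and $\tau_d\le C2^d$. Condition on all coefficients except that of $\omega_1$. The probability is then at most $C(e^{-t}+2^{-d})\le Ce^{-\gamma_1t}$.

The bound on $\phi_d$ follows by conditioning on $B'$. ∎

### D. Proof of Th. IV.1

**• Capacity outer bound**

We first show that
$$G\ge\gamma T^{m/(m+1)}-C. \tag{17}$$
For $m=0$ this follows from $G\ge-C$.

For $m\ge1$, use Lem. C.1 with $d_i=2^id_0$, and let $k$ be least with $d_k^{m+1}\ge T$. By (2) and (13), $t_i$ has the order of $d_i^{m+1}$. So $t_{i+1}/\psi_i\le Cd_i$ and $T/\psi_k\le Cd_k$. Hence $D\le CT^{1/(m+1)}$, which gives (17).

Now let $r\in\mathbb F$ and $s=[\min\{w(r),T\}-T/2]^+$. If $D(r)>T^{1/(m+1)}$, then $s/D(r)\le T^{m/(m+1)}$. Otherwise Th. III.1 and (2) give
$$s/D(r)\le C(G+C)+CD(r)^m\le C(G+C)+CT^{m/(m+1)} .$$
Together with (17), this proves $G\ge\gamma\Psi(T)-C$.

**• Capacity inner bound**

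If $\rho\in\mathbb F$, or if $T$ is bounded, the bound $G\le T/2+C$ suffices. So let $\rho\notin\mathbb F$ and let $T$ be large.

*Separation.* Let $n\ge2/\gamma_1$ be an integer. Let $\bar d$ be least with $nH_{\bar d}\ge T/2$, and put $\bar D=C_1\bar d$. For large $T$ we have $\bar D^{m+1}\le CT/n$, with $C$ independent of $n$.

Let $d\le\bar d$, let $x,y\in\mathcal P_{\bar D}$, and let $r,r'$ have size at most $\bar D$. Clearing denominators and using (2) shows that each of
$$(x+ry)/\tau_d\qquad\text{and}\qquad r-r'$$
is either zero or at least $\exp(-C\bar D^{m+1})$ in modulus. Fix $n$ so large that this lower bound is at least $e^{-T/10}$. From now on $n$ is a constant.

Call $r\in\mathbb F$ *resonant* if $D(r)\le\bar D$ and $w(r)>T/4$. By the separation just proved, at most one $r$ is resonant. If there is one, put $s=[\min\{w(r),T\}-T/2]^+$. Otherwise put $s=0$. Let $t_*=T/2+s$.

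*Concentration of one block.* Let $d\le\bar d$ and $T/2\le t\le T$.

Suppose first that no resonant $r$ has $D(r)\le C_1d$. For a nonzero pair $(x,y)$ from $\mathcal B_d-\mathcal B_d$, we claim that
$$|x+\rho y|/\tau_d\ge e^{-T/10-T/4}>2e^{-T/2}.$$
If $y=0$, this follows from the separation. If $y\neq0$, factor out $y$ and use that $-x/y$ is not resonant. Hence
$$\phi_d(t)\le e^{-2H_d}. \tag{18}$$

Suppose next that $r$ is resonant. Consider the pairs $(B,B')$ with $|B+\rho B'-x|\le e^{-t}$, for a fixed real $x$. They all satisfy $|B+rB'-x|\le2e^{-T/4}$, so by the separation they share one value of $B+rB'$. Thus $B'$ determines $B$, and $B'$ lies within $e^{-(t-w(r))}$ of a fixed point. By (15),
$$\phi_d(t)\le e^{-H_d}\chi_d\big([t-t_*]^+\big). \tag{19}$$
Since (18) implies (19), the latter holds in all cases.

*Choice of blocks.* We use two groups of blocks.

The first group is present only if $s>0$. Its blocks are too small to contain the resonance. Put $d_*=\lceil D(r)/C_1\rceil-1$. Only finitely many elements have a given size, and $\rho\notin\mathbb F$, so $D(r)\to\infty$ with $T$. Hence $d_*\ge1$ and $d_*\ge\gamma D(r)$.

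Take $n_1=n+\lceil s/H_{d_*}\rceil$ blocks of order $d_1$, where $d_1\ge1$ is least with $E_1:=n_1H_{d_1}\ge s$. Then $d_1\le d_*\le\bar d$, and these blocks satisfy (18). If $s=0$, put $n_1=E_1=0$ and $d_1=1$.

The second group has $n$ blocks of order $d_2$, where $d_2\ge1$ is least with $E_2:=nH_{d_2}\ge T/2-s$. Then $d_2\le\bar d$.

Put $\Lambda=n_1d_1^m+nd_2^m$. We have
$$\Lambda\le C\big(\bar d^{\,m}+s/d_*\big)\le C\Psi(T),$$
where the term $s/d_*$ is absent if $s=0$. Since $H_d-H_{d-1}\le Cd^m$, the minimality of $d_1$ and $d_2$ gives $E_1+E_2\le T/2+C\Lambda$.

**• Gap between inner and outer bound**

Apply Th. III.2 to these $\nu=n_1+n\le\Lambda$ blocks. By (14), the sum in that theorem is at most $T/2+C\Lambda$.

Let $\Pi(t)$ be the product of the functions $\phi$ over all blocks. Each group that is present has at least $2/\gamma_1$ blocks. For $t\le T/2$, Lem. C.2 and $E_1+E_2\ge T/2$ give
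$$\Pi(t)\le\exp\big(C\Lambda-\min\{2t,T/2\}\big).$$
For $T/2\le t\le T$, use (18) for the first group and (19) for the second. Since $2E_1+E_2\ge t_*$ and $2E_1+2E_2\ge T$,
$$\Pi(t)\le\exp\big(C\Lambda-\min\{t_*+2[t-t_*]^+,\,T\}\big).$$
Therefore
$$\int_0^Te^t\,\Pi(t)\,dt\le e^{C\Lambda}\Big(\int_0^{T/2}\big(e^{-t}+e^{t-T/2}\big)dt+\int_{T/2}^T\big(e^{-|t-t_*|}+e^{t-T}\big)dt\Big)\le5e^{C\Lambda}.$$
Th. III.2 now gives $G\le C\Lambda\le C\Psi(T)$. ∎

### E. Proofs of Th. IV.2 and Cor. IV.3

**• Part (a)**

If $\rho\in\mathbb F$, apply Th. III.1 to a fixed representation $\rho=u/v$. This gives $G\ge\gamma T-C$, and we also have $G\le T/2+C$.

If $\rho\notin\mathbb F$, fix $d$. The map $(x,y)\mapsto x+\rho y$ is injective on $\mathcal B_d^2$. So $\phi_d(t)=e^{-2H_d}$ for all $t$ beyond some finite $t_d$.

Apply Th. III.2 to $\nu=\lceil T/(2H_d)\rceil$ blocks of order $d$. The integral is at most $e^{t_d}+1$. By (14),
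$$G\le CT/d+\log T+O_d(1).$$
Let $T\to\infty$ and then $d\to\infty$. Since $G\ge-C$, we obtain $G=o(T)$.

**• Part (b)**

Here $m\ge1$. In Lem. C.1, choose recursively $d_{i+1}=2\psi_i/\gamma_0$. By (13) we have $\psi_i\ge\gamma_0d_i$. Hence $d_{i+1}\ge2d_i$, and
$$\psi_{i+1}\ge2\psi_i,\qquad t_{i+1}/\psi_i=2\psi_{i+1}/\gamma_0 .$$
It follows that $D\le T/\psi_k+C\psi_k+\log(3T)$.

For $T\ge\psi_k^2$ this is at most $CT/\psi_k$, so $G\ge\gamma\psi_k-C$, with constants independent of $k$. Since $\psi_k\to\infty$, we get $G\to\infty$. At $T=\psi_k^2$ we get $G\ge\gamma\sqrt T$ for large $k$.

**• Part (c)**

By part (b), a bounded gap requires $m=0$. In that case the alphabet is regular. By Th. IV.1, the gap is bounded if and only if $\Psi$ is bounded.

For each $r$, the quantity $[\min\{w(r),T\}-T/2]^+$ is at most $[w(r)]^+/2$. When $w(r)\ge1$, its supremum over $T\ge1$ equals $w(r)/2$. So $\Psi$ is bounded exactly when (4) holds. ∎

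**• Corollary IV.3**

For fixed $a_1\neq a_2$, the map $(a_3,\ldots,a_M)\mapsto(\rho,\lambda_4,\ldots,\lambda_M)$ is a diffeomorphism from the tuples of distinct values onto an open set. It therefore suffices to treat almost every $(\rho,\lambda_4,\ldots,\lambda_M)$.

By Th. II.4, almost every vector of cross-ratios gives a regular alphabet with $m=M-3$. For $M=3$ this is automatic. Fix such a vector.

At most $\exp(CD^{m+1})$ elements of $\mathbb F$ have size $D$. By the Borel–Cantelli lemma, for almost every $\rho$ there is a constant $C'$ such that
$$w(r)\le C'D(r)^{m+1}\qquad\text{for all }r\in\mathbb F.$$
An element $r$ with $w(r)>T/2$ then has $D(r)\ge\gamma T^{1/(m+1)}$. So $\Psi(T)$ has the order of $T^{m/(m+1)}$, and Th. IV.1 completes the proof. ∎
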